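# Every Learned Sheaf Is Nearly a Connection: A Converse to the Belkin–Niyogi Theorem for Hilbert Bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for sheaf neural networks start from a smooth connection and sample it. In practice the restriction maps are trained edge by edge, and no connection is given. We prove a converse theorem that covers this situation. Consider the Gaussian graph on $n$ random points of a closed manifold of dimension $m\ge2$, and let $n\ge\eta^{-C}$. With high probability, *every* cellular sheaf with isometric restriction maps on this graph has a Laplacian within $\eta$, in a spatially localized norm-resolvent sense, of the connection Laplacian of a smooth Hilbert bundle. No smoothness or cocycle condition is imposed on the maps. The bundle has curvature at most $\eta^{-C}$ and rank at most $Cd\log^{m+2}(1/\eta)$, where $d\le\infty$ is the stalk dimension and $C$ does not depend on $d$. Consequently, a sheaf network with arbitrarily trained transports agrees with a continuous HilbNet, uniformly over inputs. It can also be transferred to any other sufficiently large sample without retraining. In the other direction, every connection Laplacian is close to a sheaf Laplacian on the given sample, however large its curvature. The two families of operators therefore coincide up to an error that decays as a power of $n$.

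## 1 Introduction

Laplacian-based learning rests on the agreement between discrete operators and continuous ones. Belkin and Niyogi [2] established this agreement for functions, and Singer and Wu [3] for vector bundles. Tandon et al. [1] recently extended it to Hilbert bundles. They sample a connection to obtain a Hilbert cellular sheaf, and they show that the resulting sheaf networks converge to continuous architectures, which they call HilbNets.

In these theorems the edge maps are the parallel transports of one fixed smooth connection. Trained networks need not satisfy this hypothesis. The experiments of [1] learn a separate orthogonal matrix on each edge, and that paper makes no claim about lifting its edgewise hypothesis classes to smooth connections. Learned restriction maps are also the basis of neural sheaf diffusion [5]. Such maps may have large holonomy around every triangle, and they are defined only on the edges of the training graph. It is thus unclear whether a trained sheaf represents any continuous geometry, or what transferring it to new points should mean.

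We show that the hypothesis can be turned into a conclusion. Whatever transports are placed on the edges, there is a smooth bundle, of controlled curvature and only slightly larger rank, that has nearly the same filters and networks.

**Related Works.** The closest quantitative result is due to Burago, Ivanov, Kurylev and Lu [4]. They approximate the eigenvalues of a given finite-rank connection Laplacian, with errors depending on its curvature. Like [1, 2, 3] and the transferability theory of [17], their work starts from the continuous object.

The constructions of bundles from edge data that we know of need approximate flatness. Lüscher [6] assumes small plaquettes, and Scoccola and Perea [7] assume an approximate cocycle condition. Both aim at topological invariants. Recent studies of trained sheaves measure their discrete curvature [8] and holonomy [9], but do not produce a continuum model. We know of no earlier result that recovers a connection Laplacian from unrestricted edge maps.

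Our proof borrows several ideas. We compare operators by Post's quasi-unitary equivalence (see [10]), supplemented by conditions on locality and activations. Storing fine structure in an additional variable is the idea of two-scale unfolding [13]. The potential induced on a subbundle is the Born–Huang potential of adiabatic theory (see [14]). The rank bound combines heat kernel domination [16] with an iterated Caccioppoli argument in the style of Babuška and Lipton [15].

**Contribution.**

**C1.** We prove a **converse to the Belkin–Niyogi theorem** (Theorem 1). If the scalar Laplacian of a graph approximates that of the manifold, then every isometric sheaf on the graph approximates a smooth connection. General sheaves approximate a connection together with a potential.

**C2.** On random samples we obtain a bundle of **nearly the same rank** (Theorem 2), for every polynomial bandwidth above the connectivity scale.

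**C3.** We prove an operator-norm sampling theorem with dimension-free constants (Theorem 3). Combined with C2, it gives **transferability for arbitrary learned transports** and a regularity lemma for connections.

## 2 Preliminaries

Throughout, $\mathcal M$ is a closed connected Riemannian manifold of dimension $m\ge2$ and volume one. Its Laplacian is $\Delta\ge0$ and its heat kernel is $p_t$. Hilbert spaces are real and separable. We fix a bandwidth exponent $a\in(0,2/m)$. Constants $c,C>0$ depend only on $\mathcal M$ and $a$.

**Hilbert Bundles.** A bundle $(\mathcal E,\nabla)$ is a Hilbert bundle of finite or infinite rank with a metric connection, smooth in operator norm. Its Laplacian $\Delta_\nabla$ is the self-adjoint operator of the form $\|\nabla u\|^2$ on $H^1$. We write $\Theta$ for the curvature and $P_{y\to x}$ for transport along a minimizing geodesic.

**Graphs and Sheaves.** It is convenient to allow a continuum of nodes.

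**Definition 1 (Consistent graph).** A *graph over* $\mathcal M$ is a finite Borel measure $\mu$ on $\mathcal M$ together with a bounded symmetric measurable weight $w\ge0$. Its Laplacian is
$$\Delta_Gf(x)=\int w(x,y)\,(f(x)-f(y))\,\mathrm d\mu(y).$$
The graph is *$\gamma$-consistent* if $|\Delta_Gf(x)-\Delta f(x)|\le\gamma\|f\|_{C^3}$ for all $f\in C^3(\mathcal M)$ and $x\in\operatorname{supp}\mu$.

**Example 1.** The nearest-neighbor grid of mesh $h$ on the unit torus, with the finite-difference weights, is $Ch$-consistent.

**Example 2.** The *heat graph* has $\mu=\mathrm{vol}$ and $w=p_t/t$. Here $\Delta_Gf=t^{-1}\int_0^te^{-s\Delta}\Delta f\,\mathrm ds$. Since $\Delta f$ is Lipschitz, this graph is $C\sqrt t$-consistent.

**Definition 2 (Hilbert cellular sheaf).** A *sheaf* $\mathcal F$ consists of a node stalk $\mathcal H$ of dimension $d\le\infty$, an edge stalk $\mathcal H'$, and a strongly measurable family of linear contractions $F_{xy}:\mathcal H\to\mathcal H'$. Its restriction maps are $\sqrt{w(x,y)}\,F_{xy}$. On signals $s\in C^0:=L^2(\mu;\mathcal H)$, the Laplacian $\Delta_{\mathcal F}$ is defined by
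$$\langle s,\Delta_{\mathcal F}s\rangle=\mathsf E(s):=\tfrac12\iint w\,|\delta s|^2\,\mathrm d\mu\,\mathrm d\mu,\qquad \delta s(x,y)=F_{yx}s(y)-F_{xy}s(x).$$
The sheaf is *isometric* if all $F_{xy}$ are isometries, and *orthogonal* if they are also onto.

**Random Samples.** For $\mathcal X_n=\{x_1,\dots,x_n\}$, put $t=n^{-a}$ and $G_t(x,y)=(4\pi t)^{-m/2}e^{-d_{\mathcal M}(x,y)^2/4t}$. A *sheaf on $\mathcal X_n$* is a sheaf on the graph with $\mu=\frac1n\sum_i\delta_{x_i}$ and $w=G_t/t$. This is the normalization of [1], where $a<1/(m+2)$. The *sampled sheaf* of a bundle takes $F_{x_ix_j}$ to be transport from $x_i$ to a geodesic midpoint [1, Definition 3].

We call $\mathcal X_n$ *good* if $\mathcal M$ has a measurable partition into cells $U_i\subset B(x_i,h_n)$ of volume $1/n$, where $h_n=n^{-1/m}\log n$. An iid uniform sample is good with probability at least $1-Cn^{-2}$ (Appendix A). This event does not involve any sheaf.

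**Networks.** An *activation* $\sigma$ is a measurable family of 1-Lipschitz maps $\sigma_x$ of the stalks or fibers, with $\sigma_x(0)=0$. A *filter* is a function $g(\lambda)=\tilde g(1/(1+\lambda))$ with $\tilde g\in C^2[0,1]$ and $\tilde g(0)=0$. Heat filters and compactly supported $C^2$ filters qualify. Given an operator $A\ge0$ and a finite filter bank $\mathcal W$, the network $\Omega$ computes
$$Z^\ell_u=\sum_qg^\ell_{u,q}(A)S^\ell_q,\qquad S_u^{\ell+1}=\sigma(Z_u^\ell),$$
and outputs the last $Z^\ell$. It is a HilbNet when $A=\Delta_\nabla$ and a sheaf network when $A=\Delta_{\mathcal F}$.

For $K\ge1$, a bundle with activation is *$K$-regular* if, everywhere on $\mathcal M$,
$$\|\Theta\|+\|\nabla\Theta\|\le K,\qquad |\sigma_x(P_{y\to x}v)-P_{y\to x}\sigma_y(v)|\le K\,d_{\mathcal M}(x,y)\,|v|.$$

## 3 Comparing Sheaves with Bundles

One might try to build a connection by averaging the edge transports and orthogonalizing the result. This gives the wrong operator.

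**Example 3.** On a good sample, take $\mathcal H=\mathbb R$ and $\mathcal H'=\mathbb R^2$, and choose isometries with $F_{x_ix_j}^*F_{x_jx_i}=1-t\lambda$ for $i\ne j$. Then
$$\Delta_{\mathcal F}=(1-t\lambda)\Delta_G+t\lambda\deg,\qquad \deg(x_i)=\tfrac1n\textstyle\sum_{j\ne i}w(x_i,x_j).$$
This is also the expected Laplacian of the trivial sheaf after each edge sign is flipped with probability $t\lambda/2$. Averaging and orthogonalizing returns the trivial connection. However, $t\deg\to1$, so the bottom of the spectrum has moved from $0$ to $\lambda$.

We therefore compare the operators themselves.

**Definition 3 (Equivalence).** Let $A,A'\ge0$ be self-adjoint operators on two spaces of signals over $\mathcal M$, with activations $\sigma,\sigma'$. Put $R=(A+1)^{-1}$ and $R'=(A'+1)^{-1}$. An *$\eta$-equivalence* from $(A,\sigma)$ to $(A',\sigma')$ is a linear contraction $J$ such that
$$\|R'J-JR\|\le\eta,\qquad\|(1-J^*J)R\|\le\eta,\qquad\|(1-JJ^*)R'\|\le\eta,\tag{E1}$$
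$$\|fJ-Jf\|\le\eta\operatorname{Lip}(f)\quad\text{for all Lipschitz } f:\mathcal M\to\mathbb R,\tag{E2}$$
$$\|\sigma'(JRs)-J\sigma(Rs)\|\le\eta\|s\|\quad\text{for all signals } s.\tag{E3}$$

Condition (E1) is quasi-unitary equivalence [10]. It excludes both missing and spurious low modes. Condition (E2) says that $J$ keeps signals in place. For $\eta=0$, the two conditions make $J$ a unitary that commutes with all multiplications, that is, a change of gauge. To compare Laplacians alone, take $\sigma=\sigma'=0$.

**Proposition 1.** *Let $J$ be an $\eta$-equivalence.*

1. *Its composition with an $\eta'$-equivalence is a $3(\eta+\eta')$-equivalence.*
2. *The sets $\operatorname{spec}R\cup\{0\}$ and $\operatorname{spec}R'\cup\{0\}$ are at Hausdorff distance at most $2\eta$.*
3. *The two networks with filter bank $\mathcal W$ satisfy, for every input $S$,*
$$\|\Omega'(JS)-J\Omega(S)\|+\|J^*\Omega'(JS)-\Omega(S)\|\le C_{\mathcal W}\,\eta\,\|S\|,$$
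*where $C_{\mathcal W}$ depends only on $\mathcal W$.*

## 4 Theoretical Guarantees

In this section $0<\eta\le\frac12$. All proofs are in Appendix B. The first result is deterministic, and its only hypothesis concerns the scalar graph.

**Theorem 1 (Converse of Belkin–Niyogi).** *There is $C=C(\mathcal M)$ with the following property. Let $\mathcal F$ be any sheaf on an $\eta^C$-consistent graph, and let $\sigma$ be any activation.*

*(A) There are an $\eta^{-C}$-regular bundle $(\mathcal E,\nabla,\sigma')$, a smooth symmetric potential $V$ with $\|V\|\le\eta^{-C}$ and $\Delta_\nabla+V\ge0$, and an $\eta$-equivalence from $(\Delta_{\mathcal F},\sigma)$ to $(\Delta_\nabla+V,\sigma')$.*

*(B) If $\mathcal F$ is isometric, one can take $V=0$.*

By Example 1, part (B) applies to lattice gauge fields with no condition on the plaquettes.

In the construction, the fiber over $z$ is the space of low-frequency sheaf signals, normed by their mass in a small window around $z$. The connection comes from the current that these signals carry through the window. The remaining local energy becomes a potential. For isometric sheaves this potential can be taken positive, and it can then be replaced by curvature in additional high-energy channels.

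**Finite Rank.** Most low-frequency signals are nearly invisible in a given window. Discarding them gives our main theorem for random samples.

**Theorem 2 (Learned Sheaves Are Connections).** *Let $\mathcal X_n$ be good, with $n\ge\eta^{-C}$. For every isometric sheaf $\mathcal F$ on $\mathcal X_n$ and every activation $\sigma$, there are an $\eta^{-C}$-regular bundle $(\mathcal E,\nabla,\sigma')$ with*
$$\operatorname{rank}\mathcal E\le C\,d\,\log^{m+2}(1/\eta)$$
*and an $\eta$-equivalence from $(\Delta_{\mathcal F},\sigma)$ to $(\Delta_\nabla,\sigma')$.*

The sheaf may be chosen after seeing the sample and the training data. By Proposition 1, its network agrees with a HilbNet to accuracy $O(n^{-c})$, uniformly over inputs of unit norm.

**Returning to a Sample.** To resample the bundle we need an operator-norm form of the manifold sampling theorem in [1].

**Theorem 3 (Uniform Sampling).** *Let $\mathcal X_n$ be good. For every $K$-regular bundle of any rank, averaging over the cells $U_i$ is a $CK^2n^{-c}$-equivalence from the bundle to its sampled sheaf, equipped with the activations $\sigma_{x_i}$.*

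**Corollary 1 (Transferability of Learned Sheaves).** *Let $\mathcal X_n$ and $\mathcal Y_{n'}$ be good, with $n,n'\ge\eta^{-C}$. Every isometric sheaf with activation on $\mathcal X_n$ admits an $\eta$-equivalence $J$ to an orthogonal sheaf with activation on $\mathcal Y_{n'}$, of stalk dimension at most $Cd\log^{m+2}(1/\eta)$. In particular, for every filter bank and every input,*
$$\|J^*\Omega_{\mathcal Y}(JS)-\Omega_{\mathcal X}(S)\|\le C_{\mathcal W}\,\eta\,\|S\|.$$

The new sample may be finer or coarser than the old one. The number of nodes that it needs is independent of $n$ and $d$.

**Corollary 2 (Regularity Lemma for Connections).** *The Laplacian of any bundle of rank $d\le\infty$, with no bound on its curvature, is $\eta$-equivalent to that of an $\eta^{-C}$-regular bundle of rank at most $Cd\log^{m+2}(1/\eta)$. It is also $\eta$-equivalent to the Laplacian of an orthogonal sheaf on any good sample of size $n\ge\eta^{-C}$.*

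Thus the isometric sheaf Laplacians on $\mathcal X_n$ and the connection Laplacians over $\mathcal M$ approximate each other, uniformly over both families, to within $Cn^{-c}$. Finally, polynomial growth of the curvature and some increase of the rank are unavoidable.

**Proposition 2.** *Let $\eta\le\frac18$. Every sufficiently large good sample carries an isometric sheaf with $d=1$ such that each bundle $\eta$-equivalent to it has $1+\sup\|\Theta\|\ge c/\eta$. For small $\eta$, such a bundle has rank at least two.*

## 5 Conclusions

Hilbert bundles were proposed in [1] as a source of sheaves with good continuum behavior. We have shown that, as far as low-pass filters and the networks built from them can detect, they account for all isometric sheaves on a manifold sample. Continuum approximation and transferability therefore hold for trained transports, with no regularization of the training procedure.

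**Limitations.** The exponents are not optimized, and we do not know whether the logarithmic factor in the rank is needed. The bundle is not unique, depends on $\eta$, and need not preserve a prescribed structure group. The map $J$ depends on the sheaf, and the new activation acts on each fiber but not coordinatewise. The sheaf is shared by all layers and inputs. Unbounded filters, including polynomials in the rescaled Laplacian, are not covered. We have not tested the construction numerically.

## A Mathematical Background

**Transport.** By [11, Theorem 2], with probability at least $1-Cn^{-2}$ some map pushes the volume measure to the empirical measure of an iid uniform sample while moving points by at most $C(\log n)^{3/4}n^{-1/2}$ if $m=2$, or $C(\log n/n)^{1/m}$ if $m\ge3$. For large $n$, its fibers show that the sample is good.

**Heat Kernel.** By [12, Theorem 2.30], for $t\le1$,
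$$p_t=G_t\,a_t+O(t^{10})\quad\text{in }C^1(\mathcal M\times\mathcal M).\tag{1}$$
Here $a_t$ is smooth, supported near the diagonal, bounded in $C^1$, and equal to $1+O(t+d_{\mathcal M}^2)$.

**Resolvents.** For $A\ge0$, put $\|s\|_A^2=\|s\|^2+\|A^{1/2}s\|^2$. Then
$$\langle f,(A+1)^{-1}f\rangle^{1/2}=\sup\{\langle f,s\rangle:\|s\|_A\le1\}.\tag{2}$$
In particular, if two such norms on the same space agree up to a factor $1+O(\kappa)$, the resolvents differ by $O(\kappa)$.

**Embedding.** By Nash's theorem we regard $\mathcal M$ as a Riemannian submanifold of $\mathbb R^N$. Let $\Pi_x$ be the projection onto $T_x\mathcal M$. The vector $\mathbf H(x)=-\Delta x$ is normal to $\mathcal M$, and $\operatorname{div}_x(\Pi_xv)=\langle\mathbf H(x),v\rangle$ for $v\in\mathbb R^N$. We write $e_1,\dots,e_m$ for an orthonormal basis of $T_z\mathcal M$.

## B Proofs of Results

Let $\theta>0$ be smaller than a constant depending on $\mathcal M$, and set
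$$r=\theta^{2m+6},\qquad D=\operatorname{Ran}\mathbf 1_{[0,1/\theta]}(\Delta_{\mathcal F}).$$
The graph is $\gamma$-consistent with $\gamma\le\theta^{C_0}$. The letter $\varepsilon$ denotes any quantity bounded by $\theta^{-C}\sqrt\gamma$. We choose $C_0$ last, so that $\varepsilon$ is smaller than each of the finitely many powers of $\theta$ that we need.

A smooth operator field is *tame* if its $C^j$ norm is at most $\theta^{-C_j}$ for every $j$, with $C_j=C_j(\mathcal M)$. Sums, products, adjoints and derivatives of tame fields are tame. By the Cauchy integral formula, so are the inverse and square root of a tame symmetric field bounded below by $\theta^C$.

### B.1 Proof of Proposition 1

(1) Let $J'$ be the second equivalence. The errors in the intertwining relation and in (E2) add. Next,
$$(1-J^*J'^*J'J)R=(1-J^*J)R+J^*(1-J'^*J')JR.$$
Replacing $JR$ by $R'J$ bounds this by $2\eta+\eta'$. The third inequality of (E1) is symmetric. For (E3), pass successively from $\sigma''(J'JRs)$ to $\sigma''(J'R'Js)$, $J'\sigma'(R'Js)$, $J'\sigma'(JRs)$ and $J'J\sigma(Rs)$.

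(2) Let $\lambda\in\operatorname{spec}R$ with $\lambda\ge2\eta$, and take unit approximate eigenvectors $s$. Then $\|(1-J^*J)s\|\le\frac12+o(1)$, so $\|Js\|\ge\frac12-o(1)$. Also $\|(R'-\lambda)Js\|\le\eta+o(1)$. Hence $\operatorname{dist}(\lambda,\operatorname{spec}R')\le2\eta$. For the other inclusion use $J^*$.

(3) Extend $\tilde g$ to a compactly supported $C^2$ function. Its Fourier transform has a finite first absolute moment. After complexification, Duhamel's formula gives $\|e^{i\omega R'}J-Je^{i\omega R}\|\le|\omega|\eta$. Therefore $\|g(A')J-Jg(A)\|\le C_g\eta$. Since $|\tilde g(x)|\le C_gx$, every $Z^\ell_u$ has the form $Rf$ with $\|f\|\le C_{\mathcal W}\|S\|$. So (E3) applies at each layer, and induction bounds the first term. The bound on $(1-J^*J)R$ then gives the second. ∎

### B.2 Auxiliary Lemmas for Theorem 1

**Lemma 1 (Moments).** *For $x\in\operatorname{supp}\mu$, with $v=y-x$ and integration in $\mathrm d\mu(y)$,*
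$$\Big|\int wv-\mathbf H(x)\Big|+\Big\|\tfrac12\int w\,v\otimes v-\Pi_x\Big\|+\int w|v|^4\le C\gamma.$$
*Moreover, $\int w|v|^2\le C$ and $\int w|v|^3\le C\sqrt\gamma$.*

*Proof.* Apply consistency to the functions $v$, $v\otimes v$ and $|v|^4$ of $y$. The last two bounds follow by taking a trace and by Cauchy–Schwarz. ∎

Define the window $\pi$ by
$$\tau(x,z)=1+\frac{|x-z|^2}{r^2},\qquad \pi(x,z)=\frac{\tau(x,z)^{-m-1}}{\int_{\mathcal M}\tau(x,z')^{-m-1}\,\mathrm dz'}.$$

**Lemma 2 (Window).**

1. *Both $\pi$ and $1/\pi$ are tame. Also $\pi\le Cr^{-m}\tau^{-m-1}$ and $\int\pi\tau\,\mathrm dz\le C$.*
2. *For unit vectors $v\in T_x\mathcal M$ and $\xi\in T_z\mathcal M$,*
$$|\partial^x_v\pi+\operatorname{div}_z(\pi\Pi_zv)|+|\partial^z_\xi\pi+\operatorname{div}_x(\pi\Pi_x\xi)|\le Cr\sqrt\tau\,\pi.$$
3. *Fix $x$. For Hilbert-valued $g\in H^1(\mathcal M)$ and $\bar g=\int\pi g\,\mathrm dz$,*
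$$\int\pi|g-\bar g|^2\,\mathrm dz\le C\theta^4\int\pi\,(|\mathrm dg|^2+\tau|g|^2)\,\mathrm dz.$$

*Proof.* (1) Both $\int\tau^{-m-1}\mathrm dz$ and $\int\tau^{-m}\mathrm dz$ are comparable to $r^m$. The claims follow.

(2) Put $k=\tau^{-m-1}$. Then
$$\partial^x_vk+\operatorname{div}_z(k\Pi_zv)=k\Big(-2(m+1)\frac{\langle x-z,(1-\Pi_z)v\rangle}{r^2+|x-z|^2}+\langle\mathbf H(z),v\rangle\Big).$$
We have $|(1-\Pi_z)(x-z)|\le C|x-z|^2$ and $|(1-\Pi_z)v|\le C|x-z|$. Since $\mathbf H(z)$ is normal, the bracket is $O(|x-z|)$. Integrating in $z$ shows that the normalizing integral of $\pi$ has logarithmic gradient $O(r)$. As $r+|x-z|\le2r\sqrt\tau$, the first estimate follows. The second follows in the same way from the symmetry of $k$.

(3) Let $B=B(x,r\theta^{-2})$, and let $g_B$ be the $\pi$-weighted mean of $g$ on $B$. On $B$, the weight $\pi$ varies by a factor of at most $C\theta^{-4m-4}$. The ordinary Poincaré inequality therefore gives
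$$\int_B\pi|g-g_B|^2\le Cr^2\theta^{-4m-8}\int_B\pi|\mathrm dg|^2=C\theta^4\int_B\pi|\mathrm dg|^2.$$
Outside $B$ we have $\tau\ge c\theta^{-4}$. Hence $\int_{B^c}\pi\le C\theta^4$ and $\int_{B^c}\pi|g|^2\le C\theta^4\int\pi\tau|g|^2$. Finally, $|g_B|^2\le2\int\pi|g|^2$, and $\bar g$ minimizes $\int\pi|g-b|^2$ over constants $b$. ∎

**Lemma 3 (Criterion for (E1)).** *Let $A=\Delta_{\mathcal F}$, let $A'\ge0$, and let $J$ be a contraction. Suppose that:*

*(a) every $u$ in the form domain of $A'$ satisfies $\|J^*u\|_A\le(1+C\theta)\|u\|_{A'}$ and $\|u-JJ^*u\|\le C\theta\|u\|_{A'}$;*

*(b) for every $s\in D$ there is $u$ with $\|u\|_{A'}\le(1+C\theta)\|s\|_A$ and $\|J^*u-s\|\le C\theta\|s\|_A$.*

*Then (E1) holds with $\eta=C\theta$.*

*Proof.* For unit $f$, formula (2) gives
$$\langle f,R\mathbf 1_{[0,1/\theta]}(A)f\rangle^{1/2}-C\theta\le\langle Jf,R'Jf\rangle^{1/2}\le(1+C\theta)\langle f,Rf\rangle^{1/2}.$$
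Since $R\le\theta$ on $D^\perp$, we get $\|J^*R'J-R\|\le C\theta$. Taking $u=R'f$ in (a) gives $\|(1-JJ^*)R'\|\le C\theta$. Hence $R'J=JJ^*R'J+O(\theta)=JR+O(\theta)$, and $J^*JR=J^*R'J+O(\theta)=R+O(\theta)$. ∎

### B.3 Key Lemmas for Theorem 1

Put
$$\operatorname{av}s(x,y)=\tfrac12\big(F_{xy}s(x)+F_{yx}s(y)\big),\qquad\psi_z(x,y)=\tfrac12\big(\pi(x,z)+\pi(y,z)\big).$$
For $z\in\mathcal M$ and $\xi\in T_z\mathcal M$, define the following forms on $C^0$. Integrals in $x$ and $y$ are with respect to $\mu$.
$$\rho_z(s)=\int\pi|s|^2,\qquad T_z(s)=\int\pi\tau|s|^2,\qquad \mathsf E_z(s)=\tfrac12\iint w\psi_z|\delta s|^2,$$
$$q_\xi(s',s)=\tfrac12\iint w\psi_z\,\langle\xi,y-x\rangle\,\langle\operatorname{av}s',\delta s\rangle.$$
For $u\in H^1(\mathcal M;C^0)$, norms are taken in the fiber metric $\rho_z$. Thus $\|u\|^2=\int\rho_z(u(z))\,\mathrm dz$ and $\|\mathrm du\|^2=\int\sum_i\rho_z(\partial_iu)\,\mathrm dz$. Set $T(u)=\int T_z(u(z))\,\mathrm dz$. The *lifted energy* and the *average* of $u$ are
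$$Q(u)=\|\mathrm du\|^2+\int\Big(2\sum_iq_{e_i}(\partial_iu,u)+(1+\theta)\mathsf E_z(u)\Big)\mathrm dz+\theta\,T(u),$$
$$\bar u(x)=\int\pi(x,z)\,u(z)(x)\,\mathrm dz.$$
A signal $s$, viewed as a constant section, has the same norm and has average $s$. By Lemma 2(1),
$$Q(s)\le(1+\theta)\mathsf E(s)+C\theta\|s\|^2.\tag{3}$$
The next lemma is the matching lower bound.

**Lemma 4 (Lifting).** *For every sheaf and every $u\in H^1(\mathcal M;C^0)$,*
$$\|\mathrm du\|^2+T(u)\le\frac C\theta Q(u),\qquad\|u-\bar u\|^2\le C\theta^3Q(u),\qquad\mathsf E(\bar u)\le(1+C\theta)Q(u).$$

*Proof.* For $\alpha_1,\dots,\alpha_m\in C^0$, put $\alpha^\sharp(x,y)=\sum_i\langle e_i,y-x\rangle\operatorname{av}\alpha_i(x,y)$. By Lemma 1,
$$\tfrac12\int w\psi_z\langle e_i,y-x\rangle\langle e_j,y-x\rangle\,\mathrm d\mu(y)=\pi(x,z)\big(\langle\Pi_xe_i,e_j\rangle+O(\varepsilon)\big).$$
Using convexity, $\|F_{xy}\|\le1$ and the symmetry in $x,y$, we obtain
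$$\tfrac12\iint w\psi_z|\alpha^\sharp|^2\le\tfrac12\iint w\psi_z\Big|\sum_i\langle e_i,y-x\rangle\alpha_i(x)\Big|^2\le(1+\theta^2)\sum_i\rho_z(\alpha_i).\tag{4}$$
Note that $\sum_iq_{e_i}(\alpha_i,s)=\frac12\iint w\psi_z\langle\alpha^\sharp,\delta s\rangle$. Completing the square in $\delta u$ gives
$$Q(u)\ge\Big(1-\frac{1+\theta^2}{1+\theta}\Big)\|\mathrm du\|^2+\theta T(u)\ge\frac\theta3\|\mathrm du\|^2+\theta T(u).$$
This is the first claim. The second follows by integrating Lemma 2(3) in $x$.

For the third claim, put $v=y-x$ and
$$\beta(x,y,z)=\pi(y,z)-\pi(x,z)+\operatorname{div}_z(\psi_z\Pi_zv).$$
From the definitions, $\delta\bar u=\int[\psi_z\,\delta u+(\pi(y,z)-\pi(x,z))\operatorname{av}u]\,\mathrm dz$. Integration by parts in $z$ gives
$$\delta\bar u=\int\psi_z\big(\delta u+(\mathrm du)^\sharp\big)\mathrm dz+\int\beta\operatorname{av}u\,\mathrm dz.\tag{5}$$
No derivative falls on the maps $F_{xy}$, because they do not depend on $z$.

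We estimate the two terms of (5) in $L^2(\frac12w\,\mathrm d\mu\,\mathrm d\mu)$. Since $\int\psi_z\,\mathrm dz=1$, Jensen's inequality and (4) bound the squared norm of the first by
$$\int\tfrac12\iint w\psi_z|\delta u+(\mathrm du)^\sharp|^2\,\mathrm dz\le Q(u)+\theta^2\|\mathrm du\|^2\le(1+3\theta)Q(u).$$
For the second, expand $\pi(y,z)$ and its $z$-gradient around $y=x$, and use $|v-\Pi_xv|\le C|v|^2$. Lemma 2(2) gives
$$|\beta|\le\pi(x,z)\big(Cr\sqrt{\tau(x,z)}\,|v|+\theta^{-C}|v|^2\big).$$
The function $\beta^2$ is symmetric in $x,y$, and $\psi_z\ge\pi(x,z)/2$. By Cauchy–Schwarz and Lemma 1, the squared norm of the second term is at most
$$\int\tfrac12\iint w\,\frac{\beta^2}{\psi_z}\,|u(z)(x)|^2\,\mathrm dz\le(Cr^2+\varepsilon)\,T(u)\le\theta^2Q(u).$$
The triangle inequality completes the proof. ∎

Let $\mathcal E_0=\mathcal M\times D$, with fiber metric $\rho_z$.

**Lemma 5 (The Connection).** *There is a tame metric connection $\nabla$ on $\mathcal E_0$ such that $Q$, restricted to sections of $\mathcal E_0$, is the form of $\Delta_\nabla+V$ for a tame symmetric potential $V$. If $\mathcal F$ is isometric, there is also a tame potential $V_0\ge\theta$ such that*
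$$Q_0(u):=\|\nabla u\|^2+\langle u,V_0u\rangle=(1+O(\theta))\,Q(u).$$

*Proof.* Identify forms on $D$ with operators through the inner product of $C^0$. On $D$ we have $\mathsf E(s)\le\|s\|^2/\theta$. Hence $\rho,T,\mathsf E_z,q$ are tame, by Lemmas 1 and 2 and Cauchy–Schwarz. Also $\rho\ge\theta^C$. Define
$$\omega_\xi=\rho^{-1}q_\xi,\qquad S_\xi=\tfrac12\rho^{-1}(q_\xi+q_\xi^*-\partial_\xi\rho),\qquad\nabla=\mathrm d+\omega-S.$$
The symmetric part of $\rho(\omega_\xi-S_\xi)$ is $\frac12\partial_\xi\rho$, so $\nabla$ is metric. Define the $\rho$-symmetric potential $V_0$ by
$$\rho_z(s,V_0s)=(1+\theta)\mathsf E_z(s)+\theta T_z(s)-\sum_i\rho_z(\omega_{e_i}s).$$
By (4) and duality, $\sum_i\rho_z(\omega_{e_i}s)\le(1+\theta^2)\mathsf E_z(s)$. Since $T_z\ge\rho_z$, this gives $V_0\ge\theta$. By construction,
$$Q(u)=\|\nabla u+Su\|^2+\langle u,V_0u\rangle.\tag{6}$$
Each $S_\xi$ is $\rho$-symmetric. Integrating the cross term by parts gives the first claim, with $V=V_0+\sum_i\big(S_{e_i}^2-(\nabla_{e_i}S)_{e_i}\big)$.

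Now let $\mathcal F$ be isometric. Then $2\langle\operatorname{av}s,\delta s\rangle=|s(y)|^2-|s(x)|^2$, so the edge maps drop out of the symmetric part of $q$:
$$2q_\xi(s,s)=-\int|s(x)|^2\Big[\int w\psi_z\langle\xi,y-x\rangle\,\mathrm d\mu(y)\Big]\mathrm d\mu(x).$$
Let $|\xi|=1$. By Taylor expansion and Lemma 1, the bracket equals
$$\pi\langle\xi,\mathbf H(x)\rangle+\langle\operatorname{grad}_x\pi,\xi\rangle+O(\varepsilon)=\operatorname{div}_x(\pi\Pi_x\xi)+O(\varepsilon).$$
By Lemma 2(2), this is $-\partial^z_\xi\pi+O(r\sqrt\tau\,\pi)$. Polarization gives $\rho_z(s',S_\xi s)=\int\pi\zeta\langle s',s\rangle$ for a scalar function $\zeta$ with $|\zeta|\le Cr\sqrt\tau$. Consequently $\|Su\|^2\le Cr^2T(u)\le\theta^2Q(u)$, and (6) gives the second claim. ∎

The next lemma is where the construction needs $m\ge2$.

**Lemma 6 (Replacing a Potential by Curvature).** *Let $\mathcal M\times\mathcal H_1$, with constant fiber metric, carry a tame metric connection $\nabla$ and a tame potential $V\ge\theta$. Put $Q_1(u)=\|\nabla u\|^2+\langle u,Vu\rangle$. There is a tame metric connection $\nabla'$ on the trivial bundle with fiber $\mathcal H_1\oplus(\mathcal H_1\otimes\mathbb R^{N2^N})$ such that $\|\nabla'(u,0)\|^2=Q_1(u)$ and*
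$$\|\nabla'(u,h)\|^2\ge Q_1(u)-\theta\big(Q_1(u)+\|u\|^2\big)+\theta^{-2}\|h\|^2.$$

*Proof.* On $\Lambda\mathbb R^N$, let $\mathsf c(\xi)$ be exterior multiplication by $\xi$ minus its adjoint. It is skew, and $\mathsf c(\xi)^2=-|\xi|^2$. For $\xi\in T_z\mathcal M$, define
$$b(\xi)=\frac1{\sqrt{m-1}}\Big(1\otimes\xi+\frac1m\sum_j\mathsf c(\xi)\mathsf c(e_j)1\otimes e_j\Big)\in\Lambda\mathbb R^N\otimes\mathbb R^N.$$
This does not depend on the orthonormal basis. Direct computation gives
$$\sum_i|b(e_i)|^2=1,\qquad\sum_i\mathsf c(e_i)b(e_i)=0.\tag{7}$$
Put $B_\xi u=V^{1/2}u\otimes b(\xi)$. For a large number $\kappa$, set
$$\nabla'_\xi(u,h)=\big(\nabla_\xi u-B_\xi^*h,\ \ \partial_\xi h+\kappa\,\mathsf c(\xi)h+B_\xi u\big).$$
This connection is metric. The first identity in (7) gives $\|\nabla'(u,0)\|^2=Q_1(u)$.

Let $\mathcal D=\sum_i\mathsf c(e_i)\partial_i$. The operator $\mathcal D^*\mathcal D-\Delta$ has order at most one, and its coefficients depend only on $\mathcal M$. Hence $\|\mathcal Dh\|\le\|\mathrm dh\|+C\|h\|$. For large $\kappa$,
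$$\|\mathrm dh+\kappa\mathsf ch\|^2=\|\mathrm dh\|^2-2\kappa\langle\mathcal Dh,h\rangle+m\kappa^2\|h\|^2\ge\big((m-1)\kappa^2-C\kappa\big)\|h\|^2\ge\tfrac12\kappa^2\|h\|^2.$$
The cross term $2\kappa\langle\mathsf ch,Bu\rangle$ vanishes by the second identity in (7). The other cross terms are $-2\langle\nabla u,B^*h\rangle$ and $2\langle h,\mathrm d^*(Bu)\rangle$, and they do not involve $\kappa$. Therefore
$$\|\nabla'(u,h)\|^2\ge Q_1(u)+\tfrac12\kappa^2\|h\|^2-\theta^{-C}\|h\|\big(Q_1(u)+\|u\|^2\big)^{1/2}.$$
Take $\kappa$ to be a sufficiently large power of $1/\theta$ and apply Young's inequality. ∎

We state the last step for subbundles, so that it also serves for Theorem 2.

**Lemma 7 (Assembly).** *Let $\mathcal F$ be isometric and $p\ge0$. Equip $\mathcal E_0\oplus(\mathcal M\times\mathbb R^p)$ with the form*
$$Q_1(u,g)=Q_0(u)+\|\mathrm dg\|^2+\theta^{-2}\|g\|^2.$$
*Let the subbundle $\mathcal E_1$ be the image of a tame field of maps $\mathcal H_1\to D\oplus\mathbb R^p$ that are bounded below by $\theta^C$. Suppose that for every $s\in D$, some $H^1$ section $(u,g)$ of $\mathcal E_1$ satisfies*
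$$Q_1(u-s,g)+\|(u-s,g)\|^2\le C\theta^2\|s\|^2.\tag{8}$$
*Then $(\Delta_{\mathcal F},\sigma)$ admits a $C\sqrt\theta$-equivalence to a $\theta^{-C}$-regular bundle of rank at most $C\dim\mathcal H_1$.*

*Proof.* Normalizing by the inverse square root of the Gram operator gives a tame isometric trivialization $\Phi_z:\mathcal H_1\to(\mathcal E_1)_z$. Split the covariant derivative of a section of $\mathcal E_1$ into its components along $\mathcal E_1$ and orthogonal to it. The first component is a metric connection. The second has order zero and adds a nonnegative potential. So $Q_1$ restricted to $\mathcal E_1$ satisfies the hypotheses of Lemma 6. Let $A'$ be the connection Laplacian which that lemma provides. Its sections are triples $U=(u,g,h)$.

Let $\mathsf p_z$ be the orthogonal projection of $(C^0,\rho_z)\oplus\mathbb R^p$ onto $(\mathcal E_1)_z$. Define
$$Js(z)=(\mathsf p_z(s,0),0),\qquad\sigma'_z(u,g,h)=(\mathsf p_z(\sigma(u),0),0).$$
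Then $J$ is a contraction and $J^*U=\bar u$. Also $\sigma'_z$ is 1-Lipschitz, because $\rho_z$ is a weighted $L^2$ norm.

*(E1).* Lemma 6 gives
$$\|U\|_{A'}^2\ge(1-\theta)\big(Q_0(u)+\|u\|^2+\theta^{-2}\|g\|^2\big)+\theta^{-2}\|h\|^2.$$
Moreover, $\|U-JJ^*U\|^2\le\|u-\bar u\|^2+\|g\|^2+\|h\|^2$. Lemmas 4 and 5 now give hypothesis (a) of Lemma 3. Hypothesis (b) follows from (3), (8) and Lemma 5, taking $h=0$.

*(E2).* By Lemma 2(1),
$$\|(fJ-Jf)s\|^2\le\iint\pi\,|f(z)-f(x)|^2|s(x)|^2\,\mathrm d\mu(x)\,\mathrm dz\le Cr^2\operatorname{Lip}(f)^2\|s\|^2.$$

*(E3).* For $s=Rs_0$, the Lipschitz bound and Pythagoras' theorem give
$$\|\sigma'(Js)-J\sigma(s)\|^2\le\|s\|^2-\|Js\|^2=\langle(1-J^*J)Rs_0,Rs_0\rangle\le C\theta\|s_0\|^2.$$

*Regularity.* The connection form is tame, which bounds $\Theta$ and $\nabla\Theta$ by $\theta^{-C}$. It also shows that $P_{y\to x}$ is within $\theta^{-C}d_{\mathcal M}(x,y)$ of the identity. Let $\Phi^0_z$ be the $C^0$ component of $\Phi_z$. On $\mathcal H_1$, the activation reads $v\mapsto(\Phi_z^0)^*\pi(\cdot,z)\sigma(\Phi_z^0v)$, with the adjoint taken in $C^0$. This is $\theta^{-C}|v|$-Lipschitz in $z$. ∎

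### B.4 Proof of Theorem 1

Take $\theta=c\eta^2$. Since $\eta\le\frac12$, constant factors are absorbed into powers of $\eta$.

For (B), apply Lemma 7 with $p=0$ and $\mathcal E_1=\mathcal E_0$. Condition (8) holds with $u=s$.

For (A), let $A'=\Delta_\nabla+V$ be the operator of $Q$ on $\mathcal E_0$, from Lemma 5. Define $J$ and $\sigma'$ by projection onto $\mathcal E_0$, as in Lemma 7. Lemma 4 and (3) give hypotheses (a) and (b) of Lemma 3. The verifications of (E2), (E3) and regularity in Lemma 7 did not use isometry, and they apply unchanged. ∎

### B.5 Key Lemmas for Theorem 2

Let $\mathcal F$ be an isometric sheaf on a good sample, with $n$ large. Define a sheaf $\hat{\mathcal F}$ on the heat graph by $\hat F_{xy}=F_{x_ix_j}$ and $\hat\sigma_x=\sigma_{x_i}$ for $x\in U_i$, $y\in U_j$. Let $\iota$ be the isometry that extends a signal as a constant on each cell.

**Lemma 8 (Passing to the Heat Graph).** *We have*
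$$\|\iota(\Delta_{\mathcal F}+1)^{-1}\iota^*-(\Delta_{\hat{\mathcal F}}+1)^{-1}\|\le Cn^{-c},$$
*and $\iota$ is a $Cn^{-c}$-equivalence.*

*Proof.* Since $a<2/m$, we have $h_n/\sqrt t\le Cn^{-c}$. We claim that for $x\in U_i$ and $y\in U_j$,
$$|G_t(x_i,x_j)-p_t(x,y)|\le Cn^{-c}p_t(x,y)+Ct^3.\tag{9}$$
If $d_{\mathcal M}(x,y)\le\sqrt t\log(1/t)$, then $G_t(x_i,x_j)/G_t(x,y)=\exp O(h_nt^{-1/2}\log(1/t))$, and (1) applies. Otherwise both kernels are $O(t^3)$.

Let $\tilde\Delta$ be the Laplacian of the maps $\hat F_{xy}$ for the volume measure and the weights $G_t(x_i,x_j)/t$ on $U_i\times U_j$. By (9) and (2), the resolvents of $\tilde\Delta$ and $\Delta_{\hat{\mathcal F}}$ differ by $O(n^{-c})$. On cellwise constant signals, $\tilde\Delta$ equals $\iota\Delta_{\mathcal F}\iota^*$. On signals with zero mean in each cell, it is multiplication by the degree, because the maps are isometries. By (9), the degree is at least $1/(2t)$.

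This proves the estimate, which implies (E1). Condition (E2) holds with error $h_n$, and (E3) holds exactly. ∎

For the rest of this subsection and the next, $D$, $Q$ and the other objects of B.3 refer to $\hat{\mathcal F}$. By Example 2, $\gamma=C\sqrt t$. Put
$$\varrho=\sqrt\theta,\qquad\Gamma(s)(x)=\tfrac12\int w\,|\delta s(x,y)|^2\,\mathrm dy.$$
Then $\mathsf E(s)=\int\Gamma(s)$ and $\mathsf E_z(s)=\int\pi\,\Gamma(s)$.

**Lemma 9 (Local Dimension).** *Let $d<\infty$ and $o\in\mathcal M$. There is a subspace $D_o\subset D$ of dimension at most $Cd\log^{m+2}(1/\theta)$ such that every $s\in D$ orthogonal to $D_o$ satisfies*
$$\int_{B(o,2\varrho)}\big(|s|^2+\Gamma(s)\big)\le r^{2m}\|s\|^2.$$

*Proof.* Write $A=\Delta_{\hat{\mathcal F}}$ and $B=B(o,3\varrho)$. Let $\ell=\lceil C_2\log(1/\theta)\rceil$, with $C_2$ large. Choose tame cutoffs $\chi_0,\dots,\chi_\ell$ with values in $[0,1]$ and support in $B$ such that
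$$\chi_0=1\text{ on }B(o,2\varrho),\qquad\chi_{j+1}=1\text{ on }\operatorname{supp}\chi_j,\qquad|\mathrm d\chi_j|\le C\ell/\varrho.$$
For a scalar function, put $\Gamma_0(\chi)(x)=\frac12\int w(\chi(y)-\chi(x))^2\mathrm dy$. Consistency, applied to $(\chi_j-\chi_j(x))^2$, gives $\Gamma_0(\chi_j)\le|\mathrm d\chi_j|^2+\varepsilon$. Expanding squares gives
$$\mathsf E(\chi s)=\langle\chi s,\chi As\rangle+\tfrac12\iint w\,(\chi(x)-\chi(y))^2\langle\hat F_{xy}s(x),\hat F_{yx}s(y)\rangle,$$
and the last term is at most $\int\Gamma_0(\chi)|s|^2$.

For a unit vector $s\in D$, put $s_k=(\theta A)^ks$ and $b_j=\max_{0\le k\le j}\|\chi_js_k\|$. Since $\|s_k\|\le1$, the preceding bounds give, for $k\le j<\ell$,
$$\mathsf E(\chi_js_k)+\int\Gamma_0(\chi_j)|s_k|^2\le\tfrac14\lambda\,b_{j+1}^2+\varepsilon,\qquad\lambda:=C_1\ell^2/\theta,\tag{10}$$
where $C_1\ge1$ depends only on $\mathcal M$.

Let $W$ be the spectral subspace for $[0,\lambda]$ of the compression of $A$ to $L^2(B;\mathcal H)$. This compression is $(1-\mathsf K)/t$, where the kernel of $\mathsf K$ has operator norm at most $p_t(x,y)$. Put $\nu=\lfloor1/(2t\lambda)\rfloor$. On $W$ we have $\mathsf K^\nu\ge(1-t\lambda)^\nu\ge\frac12$. The kernel of $\mathsf K^\nu$ is bounded by $p_{\nu t}$, so
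$$\dim W\le4\|\mathsf K^\nu\|_{\mathrm{HS}}^2\le4d\int_Bp_{2\nu t}(x,x)\,\mathrm dx\le Cd(\varrho^2\lambda)^{m/2}\le Cd\,\ell^m.$$

Let $D_o$ be spanned by the orthogonal projections onto $D$ of the spaces $A^k\chi_jW$, for $0\le k\le j<\ell$. Its dimension is at most $Cd\,\ell^{m+2}$. If $s\perp D_o$, then $\chi_js_k\perp W$, so $\lambda\|\chi_js_k\|^2\le\mathsf E(\chi_js_k)$. By (10), $b_j^2\le\frac14b_{j+1}^2+\varepsilon$. Since $b_\ell\le1$, we obtain $b_1^2\le4^{1-\ell}+2\varepsilon$.

Finally, for $x\in B(o,2\varrho)$,
$$\delta s(x,y)=\delta(\chi_0s)(x,y)+(\chi_0(x)-\chi_0(y))\hat F_{yx}s(y).$$
By (10) with $j=k=0$, the integral in the statement is at most $C\lambda b_1^2+C\varepsilon$. This is at most $r^{2m}$ once $C_2$, and then $C_0$, are large enough. ∎

### B.6 Proof of Theorem 2

Take $\theta=c\eta^2$. By Lemma 8 and Proposition 1, it suffices to treat $\hat{\mathcal F}$. The hypothesis $n\ge\eta^{-C}$ ensures $\gamma\le\theta^{C_0}$. If $d=\infty$, apply Theorem 1(B). Assume from now on that $d<\infty$.

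Choose a maximal $\varrho/2$-separated set $\{o_\alpha\}$ and tame functions $\varphi_\alpha$ supported in $B(o_\alpha,\varrho)$, with $\sum\varphi_\alpha^2=1$ and $|\mathrm d\varphi_\alpha|\le C/\varrho$. Each ball meets at most $C$ others. So we can color the balls with $N_0\le C$ colors in such a way that balls of the same color are disjoint.

Let $P_\alpha$ be the projection onto $D_{o_\alpha}$, and let $k_0=\max_\alpha\dim D_{o_\alpha}$. Choose maps $I_\alpha:\mathbb R^{k_0}\to D$ with $I_\alpha I_\alpha^*=P_\alpha$. With $p=N_0k_0$, define
$$I_z(g_1,\dots,g_{N_0})=\sum_\alpha\varphi_\alpha(z)I_\alpha g_{\mathrm{color}(\alpha)},\qquad(\mathcal E_1)_z=\{(I_zg,\theta^2g):g\in\mathbb R^p\}.$$
This parametrization is tame and bounded below by $\theta^2$. By the coloring, $I_zI_z^*=\sum\varphi_\alpha(z)^2P_\alpha$. It remains to verify (8).

Given $s\in D$, take the section $(u,g)=(I_zI_z^*s,\ \theta^2I_z^*s)$. The contribution of $g$ to (8) is at most $C\theta^4(\varrho^{-2}+\theta^{-2})\|s\|^2\le C\theta^2\|s\|^2$.

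For the first component, $s-u=\sum\varphi_\alpha^2s_\alpha$, where $s_\alpha=(1-P_\alpha)s$. Let $z\in\operatorname{supp}\varphi_\alpha$. By Lemma 2(1), $\pi\tau\le Cr^{-m}$ for all $x$, and $\pi\tau\le Cr^m\varrho^{-2m}$ for $x\notin B(o_\alpha,2\varrho)$. Lemma 9 and the bound $\mathsf E(s_\alpha)\le\|s\|^2/\theta$ give
$$T_z(s_\alpha)+\mathsf E_z(s_\alpha)\le\int\pi\tau\big(|s_\alpha|^2+\Gamma(s_\alpha)\big)\le Cr^m\theta^{-m-1}\|s\|^2.$$
By (4), every section $f$ satisfies $Q(f)\le C\big(\|\mathrm df\|^2+\int\mathsf E_z(f)\,\mathrm dz+T(f)\big)$. Using bounded overlap and $\rho_z\le T_z$, we conclude that
$$Q(s-u)+\|s-u\|^2\le C\varrho^{-2}r^m\theta^{-m-1}\|s\|^2\le\theta^2\|s\|^2.$$
So (8) holds. Lemma 7 gives a bundle of rank at most $Cp\le Cd\log^{m+2}(1/\eta)$. ∎

### B.7 Proof of Theorem 3

We may assume that $K^2n^{-c}$ is small. Let $P(x,y)$ be $P_{y\to x}$ multiplied by a fixed smooth cutoff in $d_{\mathcal M}(x,y)$, with values in $[0,1]$. The cutoff equals one near the diagonal and is supported within the injectivity radius. Let $\mathsf K_t$ be the self-adjoint contraction with kernel $p_t(x,y)P(x,y)$.

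*Step 1: comparison with the heat semigroup.* In normal coordinates and radial gauge centered at $y$, the connection form at $v$ is $\int_0^1s\,\Theta_{sv}(v,\cdot)\,\mathrm ds$. It vanishes in the radial direction and has norm $O(K|v|)$. Its divergence is $O(K^2|v|)$, because the only term without a factor $v$ is a trace of the antisymmetric tensor $\Theta$. Thus, near the diagonal, $\nabla_xP$ vanishes radially and
$$\|\nabla_xP\|+\|\Delta_{\nabla,x}P\|\le CK^2d_{\mathcal M}(x,y).$$
The gradient of $G_t$ is radial. By (1), the kernel
$$(\partial_t+\Delta_{\nabla,x})(p_tP)=p_t\,\Delta_{\nabla,x}P-2\nabla_{\operatorname{grad}p_t}P$$
therefore has norm at most $CK^2(G_t\,d_{\mathcal M}+t)$. By Schur's test, it defines an operator of norm $O(K^2\sqrt t)$. Since $\mathsf K_t\to1$ strongly as $t\to0$, Duhamel's formula gives
$$\|\mathsf K_t-e^{-t\Delta_\nabla}\|\le CK^2t^{3/2}.$$
For $\lambda\ge0$ we have $\lambda/(1+t\lambda)\le(1-e^{-t\lambda})/t\le\lambda$. Hence the resolvents of $\Delta_\nabla$ and $(1-e^{-t\Delta_\nabla})/t$ differ by at most $t$. It follows that those of $\Delta_\nabla$ and $(1-\mathsf K_t)/t$ differ by $O(K^2\sqrt t)$.

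*Step 2: comparison with the sample.* Identify the fibers over $U_i$ with $\mathcal E_{x_i}$ by radial transport. Let $\mathcal F$ be the sampled sheaf. Then $\hat{\mathcal F}$ transports from $y\in U_j$ to $x\in U_i$ along the path $y\to x_j\to x_i\to x$. Near the diagonal, this path and the direct geodesic bound a surface of area $O(h_n)$. The two transports thus differ by $O(Kh_n)$. Pairs away from the diagonal contribute $O(t^2)\|u\|^2$ to either energy.

The square roots of the energies of $\Delta_{\hat{\mathcal F}}$ and $(1-\mathsf K_t)/t$ therefore differ by at most $C(Kh_n/\sqrt t+t)\|u\|$. Combining (2), Step 1 and Lemma 8, we get
$$\|\iota(\Delta_{\mathcal F}+1)^{-1}\iota^*-(\Delta_\nabla+1)^{-1}\|\le CK^2n^{-c}.$$
This gives (E1) for $J=\iota^*$. Condition (E2) holds with error $h_n$.

For (E3), regularity of $\sigma$ gives $\|\sigma(\iota s)-\iota\sigma(s)\|\le Kh_n\|s\|$. So for $u=(\Delta_\nabla+1)^{-1}f$,
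$$\|\iota^*\sigma(u)-\sigma(\iota^*u)\|\le\|u-\iota\iota^*u\|+Kh_n\|u\|\le CK^2n^{-c}\|f\|.\qquad∎$$

### B.8 Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 2 with accuracy $\eta/6$. The resulting bundle is $\eta^{-C}$-regular. By Theorem 3, it is $\eta/6$-equivalent to its sampled sheaf on $\mathcal Y_{n'}$ once $n'$ exceeds a larger power of $1/\eta$. Now apply Proposition 1.

For Corollary 2, compactness shows that the given bundle, with $\sigma=0$, is $K$-regular for some $K$. Choose an auxiliary good sample so large that Theorem 3 has error at most $\eta/6$ and that Theorem 2 and Corollary 1 apply with accuracy $\eta/6$. Apply these two results to the sampled sheaf and compose the equivalences. Their bounds do not depend on the size of the auxiliary sample, so they do not depend on $K$. ∎

### B.9 Proof of Proposition 2

Take the sheaf of Example 3 with $1+\lambda=1/(4\eta)$. By (9) and $t^{-m/2}/n\to0$, we have $t\deg\to1$ uniformly. Since $\Delta_G\ge0$ annihilates constants, $\|R\|\to4\eta$.

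For large $n$, Proposition 1(2) then gives $\eta\le\|R'\|\le7\eta$. So the bundle is nonzero, and $1+\inf\operatorname{spec}\Delta_\nabla\ge1/(7\eta)$.

Let $K_0=\sup\|\Theta\|$. Transport a unit vector radially over a ball of radius $b=c(1+K_0)^{-1/2}$, and multiply by a bump function. The resulting section has Rayleigh quotient at most $C(b^{-2}+K_0^2b^2)\le C(1+K_0)$. Hence $1+K_0\ge c/\eta$. Metric connections on real line bundles are flat, so for small $\eta$ the rank is at least two. ∎
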